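# Penalty Sweeping: Decentralized Newton Directions With Logarithmic Condition-Number Dependence Under a Scale-Free Merging Condition

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Decentralized inexact Newton methods such as DIN let each device use its own Hessian while exchanging only model-sized vectors. This paper asks when that makes the number of communication rounds nearly independent of the condition number $\kappa$. We introduce a scale-free merging constant $b$, which measures how far local models must move to reach consensus without increasing their total quadratic loss. For positive semidefinite local Hessians with a positive definite average, and given bounds on the problem parameters, a penalty sweep computes the Newton direction in $O(\sqrt b\,\log(2+\kappa\chi/b)\log(2/\varepsilon))$ rounds. Here $\chi$ is the condition number of the graph. At constant accuracy, we prove a matching lower bound for span methods on line graphs. One can always take $b=(\kappa+1)\chi$. For commuting Hessians, $b$ is bounded in terms of the graph alone, and for generalized linear models in terms of the graph and the features alone. A recursive variant remains polylogarithmic in $\kappa$ when every Hessian is perturbed by a constant spectral factor. We also show that DIN, started from a common model and zero duals, generally cannot converge to the minimizer, and we give a globally convergent replacement for regularized logistic regression.

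**INDEX TERMS** Distributed optimization, decentralized learning, second-order methods, communication complexity, preconditioning.

## I. INTRODUCTION

Newton's method is attractive for learning over networks because its progress is insensitive to ill-conditioning. Forming the global Hessian, however, requires sending matrices. Ghalkha, Ben Issaid, Elgabli and Bennis [1] proposed DIN to avoid this. They write the Newton system as a consensus problem and apply the proximal primal-dual algorithm (Prox-PDA) [2]. Each device then solves systems with its own Hessian and broadcasts one vector per round. They report fast convergence in experiments and leave global convergence open.

Behind this design is a basic question: *can Hessians that never leave the devices remove the polynomial dependence on $\kappa$?* For the usual span methods, the worst-case answer is no [3], [4]. The main known exception requires all local Hessians to be similar, which excludes devices that observe different directions or observe them at very different strengths.

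We show that the polynomial part of the cost is controlled by a quantity that does not depend on the scale of the curvature. When this quantity is bounded, the spread of the eigenvalues costs only a logarithm, even if the local Hessians are singular and far from one another.

### A. RELATED WORKS

#### 1) FIRST-ORDER METHODS

For smooth and strongly convex local losses, the optimal number of gossip rounds is of order $\sqrt{\kappa\chi}\log(1/\varepsilon)$ [4], [5]. Multi-consensus acceleration [6] attains this rate with the global condition number, up to a logarithmic factor. Increasing penalties are used in [7], also with polynomial dependence on $\kappa$.

#### 2) SECOND-ORDER METHODS

Network Newton [8], Newton tracking [9], FedNew [10] and DIN use local Hessians and vector messages. Recent work analyzes decentralized cubic Newton [11], gradient-regularized Newton [12] and Network-GIANT [13]. Improvements over $\sqrt\kappa$ are known when the local Hessians differ by at most $\delta$, in which case $\kappa$ is replaced by $1+\delta/\mu$ [14], [15]. Those bounds and ours are incomparable in general.

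#### 3) NUMERICAL LINEAR ALGEBRA

Logarithmic dependence on $\kappa$ is classical for two commuting matrices, through alternating direction iterations [16]. It is also known for commuting sums through exponential sums, which process the summands one after another [17]. Both analyses use exact commutation. Iterative methods for badly weighted least squares are studied in [18]. A first-order method for linear programming governed by a condition measure of the constraint matrix appears in [19].

Our merging condition is a two-constant form of $K$-closedness from interpolation theory [20]. We also use the auxiliary space principle that a stable left inverse yields a preconditioner [21], classical Chebyshev iteration, and the proximal method of multipliers [22]. To our knowledge, the round bounds below are new.

### B. CONTRIBUTIONS AND OUTLINE

- We compute the Newton direction in a number of rounds logarithmic in $\kappa$ under the merging condition, and polylogarithmic under its constant-factor relaxation (Theorem 1). These bounds have no explicit dependence on the dimension.
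- We prove that the first bound, including its logarithm, is optimal for span methods on line graphs at constant accuracy (Theorem 2).
- For Hessians within a constant factor of a commuting family and $\kappa>10N$, we determine the complexity of span methods up to polylogarithmic factors. It is $\sqrt N$ on complete graphs, expanders and square grids, and $N$ on the line (Theorem 3).
- We identify the possible limits of DIN under its natural initialization (Proposition 1), and give a globally convergent method for logistic regression (Theorem 4).

Section II gives the model, Section III the algorithm and Section IV its analysis. Section V contains the applications and Section VI concludes. The longer proofs are in Appendices A–H.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

A connected graph joins $N\ge2$ devices, which minimize $f=\frac1N\sum_i f_i$ over $\mathbb R^n$. At the current model, device $i$ holds a gradient $g_i$ and a Hessian $H_i$. Their averages are $\bar g$ and $\bar H$. We assume

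$$0\preceq H_i\preceq LI,\qquad \bar H\succeq\mu I\succ0,\qquad \kappa=L/\mu. \tag{1}$$

The Newton direction is $d^\star=\bar H^{-1}\bar g$. Write $\|y\|_M^2=y^TMy$. For $0<\varepsilon\le1$, local outputs $d_1,\dots,d_N$ form an *$\varepsilon$-direction* if

$$\frac1N\sum_i\|d_i-d^\star\|_{\bar H}^2\le\varepsilon^2\Big(\|d^\star\|_{\bar H}^2+\frac1{NL}\sum_i\|g_i-\bar g\|^2\Big). \tag{2}$$

Let $H=\operatorname{diag}(H_1,\dots,H_N)$, and let $g$ stack the $g_i$. We use the following graph notation.

- $\tilde A$ is the incidence matrix scaled to have norm one, and $A=\tilde A\otimes I_n$.
- $1/\chi$ is the smallest nonzero eigenvalue of $\tilde A^T\tilde A$.
- $\mathcal C=\ker A$ is the consensus subspace. For $y\in\mathbb R^{Nn}$, its orthogonal projection onto $\mathcal C$ is $\bar y$, and $y^\perp=y-\bar y$. Thus $\|y^\perp\|^2\le\chi\|Ay\|^2$.

In one *round*, each device broadcasts one vector of $\mathbb R^n$ to its neighbors, as in DIN. Arithmetic is exact.

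**Definition 1.** Let $a\ge1$. The Hessians are *$(a,b)$-mergeable* if, for all $y\in\mathbb R^{Nn}$ and $t>0$,

$$U_t^H(y):=\min_{x\in\mathcal C}\big\{\|x\|_H^2+t\|x-y\|^2\big\}\le a\|y\|_H^2+bt\|Ay\|^2. \tag{3}$$

A sufficient condition is that every $y$ admit an $x\in\mathcal C$ with

$$\|x\|_H^2\le a\|y\|_H^2,\qquad\|x-y\|^2\le b\|Ay\|^2. \tag{4}$$

In words, local models can be merged by a move proportional to their disagreement, while their quadratic loss grows by at most the factor $a$. The condition only asserts that such a move exists. The devices are not told how to find it.

Letting $t\to\infty$ in (3) shows that $b\ge\chi\ge1$. The condition is preserved by scaling $H$, by a common rotation of the coordinates, and by direct sums of problems. We assume that the devices know valid values of $\mu,L,\chi,a,b$ and the scaling of $\tilde A$.

Our lower bounds concern *span methods*, in the spirit of [3], [4]. Device $i$ starts with the smallest $H_i$-invariant subspace containing $g_i$. In each round, this is replaced by the smallest $H_i$-invariant subspace containing its own subspace and those of its neighbors. The device may output any vector of its subspace. This allows arbitrary functions of the local Hessian and arbitrary coefficients, and it includes the algorithm of Section III.

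## III. PROPOSED ALGORITHM

### A. THE PENALTY PROBLEM INSIDE DIN

Let $L_-$ and $L_+$ be the signed and signless graph Laplacians, and let $D$ be the degree matrix, all extended to $\mathbb R^{Nn}$. With derivatives evaluated at the local models, DIN iterates

$$(H^k+\alpha I+2\rho D)d^k=g^k-\lambda^{k-1}+\rho L_+d^{k-1},$$

$$\lambda^k=\lambda^{k-1}+\rho L_-d^k,\qquad x^{k+1}=x^k-d^k.$$

**Proposition 1.** Let each $f_i$ be twice continuously differentiable, and start DIN from a common model with $\lambda^{-1}=0$. If $x^k\to x$, then

$$\nabla f_i(x_i)+\rho\sum_{j\sim i}(x_i-x_j)=0\quad\text{for all }i.$$

In particular, the limit is a common model only if every local gradient vanishes there.

*Proof:* The vector $\lambda^{k-1}+\rho L_-x^k$ does not change with $k$ and is initially zero. Convergence gives $d^k\to0$. Pass to the limit in the direction equation. ■

Thus the limits of DIN solve a penalized problem. Our method solves penalized problems at many scales and combines them into a preconditioner. Set

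$$\alpha=\frac{\mu}{256},\qquad m=\max\Big\{1,\Big\lceil\log_2\frac{2^{13}\kappa\chi}{b}\Big\rceil\Big\},\qquad\rho=8b\,2^m\alpha,$$

$$K=H+\alpha I,\qquad M=K+\rho A^TA.$$

These choices give $\rho\ge256L\chi$.

### B. APPROXIMATE SOLVERS

For a damping $\sigma\ge0$, a penalty $r>0$, node data $u,v$ and edge data $s$, consider

$$J_{\sigma,r}(y)=\|y-u\|_K^2+\sigma\|y-v\|^2+r\|Ay-s\|^2=\|Fy-w\|^2. \tag{5}$$

Here $F$ stacks $K^{1/2},\sqrt\sigma I,\sqrt rA$, and $w$ stacks $K^{1/2}u,\sqrt\sigma v,\sqrt r s$. The middle block is omitted when $\sigma=0$.

A *$\gamma$-solver for $(\sigma,r)$* is a linear map $Z$ such that $J_{\sigma,r}(Zw)\le\gamma^2\min J_{\sigma,r}$ for all data. We also write its output as $Z(u,v,s)$.

All our solvers are built from sums, scalar multiples, functions of the local Hessians, and products with $A$ or $A^T$. The *cost* of a solver is the number of these products. Each product takes at most one round, because edge variables are stored at both endpoints. Running the program in reverse, with every operation transposed, applies $Z^T$ at the same cost.

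We need two building blocks. The *local solver* has cost zero:

$$Z_{\rm loc}(u,v,s)=(K+\sigma I)^{-1}(Ku+\sigma v).$$

For the second, let $q$ be odd and let $T_q$ be the Chebyshev polynomial. Define polynomials $\pi$ and $\psi$ by

$$z\,\pi(z^2)=(-1)^{(q-1)/2}\frac\gamma q\,T_q(z/\gamma),\qquad\pi(z)=1-z\psi(z).$$

The *refinement of order $q$* of a $\gamma$-solver $Z$ is

$$Z'=Z+\psi(ZZ^TF^TF)\,ZZ^TF^T(I-FZ). \tag{6}$$

It uses $q$ calls to $Z$ or $Z^T$ and $q-1$ further products.

### C. COMBINING THE SCALES

For $a=1$, we double the damping and the penalty together. Their ratio remains $8b$, so each level costs $O(\sqrt b)$.

**Algorithm 1: Penalty sweep**

1. **Input:** $(u,s)$. Set $y_0=u$.
2. Let $q$ be the least odd integer with $q\ge7\sqrt{1+8b}$.
3. **For** $k=1,\dots,m$:
   - Set $\sigma_k=2^k\alpha$ and $r_k=8b\sigma_k$.
   - Refine $Z_{\rm loc}$ for $(\sigma_k,r_k)$, using $\gamma=\sqrt{1+8b}$ and order $q$.
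   - Apply the result to $(u,y_{k-1},s)$ to obtain $y_k$.
4. **Output:** $y_m$.

For $a>1$, the analysis of a single sweep loses a factor $a$ at every level. We therefore split the range of scales recursively.

**Algorithm 2: Recursive solver $Z_{\sigma,r}$**

1. Set $\Theta=r/(b\sigma)$.
2. If $\Theta\le2$, return the refinement of $Z_{\rm loc}$ with $\gamma=\sqrt{1+2b}$ and the least odd order $q\ge\gamma$.
3. Otherwise set $\tau=\sigma\sqrt\Theta$ and form the map
$$(u,v,s)\mapsto Z_{\tau,r}\big(u,\;Z_{\sigma,b\tau}(u,v,s),\;s\big).$$
4. Return its refinement with $\gamma=2\sqrt a+3$ and the least odd order $q\ge\gamma$.

Let $Z$ be Algorithm 1 when $a=1$. Otherwise let $Z(u,s)=Z_{\alpha,\rho}(u,u,s)$. In both cases we regard $Z$ as a solver for $(0,\rho)$. A multiplier loop then removes the bias caused by damping and penalization.

**Algorithm 3: Newton direction**

1. Set $y=0$ and $\lambda=0$.
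2. **Repeat** $\lceil\log_2(4/\varepsilon)\rceil$ times:
   - Starting from zero, take 12 Chebyshev steps on $Mh=g-Hy-A^T(\lambda+\rho Ay)$, with preconditioner $ZZ^T$ and spectral interval $[1,64]$.
   - Set $y\leftarrow y+h$, and then $\lambda\leftarrow\lambda+\rho Ay$.
3. Device $i$ outputs its block of $y$.

## IV. CONVERGENCE ANALYSIS

We first record that every problem is mergeable, and that the condition is stable.

**Lemma 1.**

1. Under (1), $H$ is $(1,(\kappa+1)\chi)$-mergeable.
2. If $H$ is $(a,b)$-mergeable, so is $H+\alpha I$ for every $\alpha\ge0$.
3. If $\Sigma$ is $(a,b)$-mergeable and $\Sigma\preceq H\preceq c\Sigma$ with $c\ge1$, then $H$ is $(ca,b)$-mergeable.

*Proof:* See Appendix A. ■

The next lemma converts solvers into preconditioners. Its last part is what allows constant accuracy at every level of the sweep.

**Lemma 2.** Let $y^+$ minimize (5), and let $\gamma\ge1$.

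1. $Z$ is a $\gamma$-solver if and only if $ZF=I$ and $\|FZ\|\le\gamma$. In that case,
$$(F^TF)^{-1}\preceq ZZ^T\preceq\gamma^2(F^TF)^{-1}.$$
2. The refinement (6) satisfies $\|F(Z'w-y^+)\|^2\le(\gamma/q)^2\min J_{\sigma,r}$. Hence it is a $\sqrt{1+\gamma^2/q^2}$-solver.
3. For $\sigma>0$, $Z_{\rm loc}$ is a $\gamma$-solver whenever $\gamma^2\ge1+r/\sigma$. Its refinement also satisfies
$$\sigma\|Z'w-y^+\|^2\le(\gamma/q)^2\,r\|Ay^+-s\|^2.$$

*Proof:* See Appendix B. ■

The central estimate is that the quality of the sweep does not deteriorate with the number of levels.

**Lemma 3.** If $H$ is $(1,b)$-mergeable, Algorithm 1 is an $8$-solver for $(0,\rho)$ of cost $O(m\sqrt b)$.

*Proof:* See Appendix C. ■

**Lemma 4.** Let $H$ be $(a,b)$-mergeable, and put $p(a)=\log_2(4\sqrt a+10)$. Then $(u,s)\mapsto Z_{\alpha,\rho}(u,u,s)$ is a $2$-solver for $(0,\rho)$ of cost at most $4\sqrt b\,(2m+6)^{p(a)}$.

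*Proof:* See Appendix D. ■

**Theorem 1.** Assume (1), let $H$ be $(a,b)$-mergeable, and put $\Lambda=\log_2(2+\kappa\chi/b)$. Algorithm 3 returns an $\varepsilon$-direction. Its number of rounds is

$$O\big(\sqrt b\,\Lambda\log(2/\varepsilon)\big)\quad\text{if }a=1,$$

$$O\big(\sqrt b\,(36\Lambda)^{p(a)}\log(2/\varepsilon)\big)\quad\text{if }a>1.$$

The implied constants are absolute.

*Proof:* See Appendix E. ■

By Lemma 1, the choice $b=(\kappa+1)\chi$ is always valid. It gives the optimal worst-case rate $O(\sqrt{\kappa\chi}\log(2/\varepsilon))$, although only $\bar H$ is assumed positive definite. For smaller $b$, neither the factor $\sqrt b$ nor the logarithm can be removed.

**Theorem 2.** There is an absolute constant $C$ with the following property. On the line graph with any $N\ge2$, let $C\chi\le b\le\kappa\chi/C$. Then, in a suitable dimension, there is a $(1,b)$-mergeable instance satisfying (1) on which every span method needs $\Omega(\sqrt b\,\Lambda)$ rounds to return a $\frac15$-direction.

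*Proof:* See Appendix F. ■

## V. APPLICATIONS

The evaluation in this section is analytical. The bounds matter most in high dimension, where sending a Hessian as $n$ vectors is expensive.

### A. SHARED PRINCIPAL AXES

Suppose that

$$\Sigma_i\preceq H_i\preceq c\,\Sigma_i, \tag{7}$$

where $\Sigma_1,\dots,\Sigma_N$ are commuting positive semidefinite matrices. The devices need not know the $\Sigma_i$ or their common eigenbasis. The eigenvalues may vanish and may differ arbitrarily between devices. The factor $c$ allows for effects such as sampling error, so the $H_i$ themselves need not commute.

Define the normalized maximal effective resistance

$$R=\max_{i,j}\,(e_i-e_j)^T(\tilde A^T\tilde A)^+(e_i-e_j)\le2\chi.$$

**Theorem 3.** Under (1) and (7), $H$ is $(c,NR)$-mergeable. If also $\Sigma_i\preceq\Gamma\cdot\frac1N\sum_j\Sigma_j$ for all $i$, then $H$ is $(c,(\Gamma+1)\chi)$-mergeable.

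Conversely, on every graph there is an instance with commuting Hessians and $\kappa=9N+1$ on which every span method needs at least $\sqrt{N/6}-1$ rounds to return a $\frac15$-direction. On the line, it also needs at least $N/4-1$ rounds.

*Proof:* See Appendix G. ■

For constant $c$ and $\Gamma$, a Newton direction therefore costs as much as accelerated gossip averaging, up to a factor polylogarithmic in $\kappa$.

### B. IMPACT OF THE GRAPH DENSITY

We have $R=O(1)$ when $\chi=O(1)$, $R=O(\log N)$ on the square grid [23], and $R=O(N)$ on the line. Table 1 follows. In the worst case over (7), a square grid is as good as a complete graph, up to polylogarithmic factors.

**TABLE 1.** Rounds at constant accuracy under (7), for $\kappa>10N$ and fixed $c$. Here $p=1$ if $c=1$, and $p=p(c)$ otherwise.

| Topology | General bound $\sqrt{\kappa\chi}$ | This paper | Span lower bound |
|---|---|---|---|
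| Complete graph, expander | $\sqrt\kappa$ | $\sqrt N\log^p\kappa$ | $\sqrt N$ |
| Square grid | $\sqrt{N\kappa}$ | $\sqrt{N\log N}\log^p\kappa$ | $\sqrt N$ |
| Line | $N\sqrt\kappa$ | $N\log^p\kappa$ | $N$ |

### C. LOGISTIC REGRESSION AND GLOBAL CONVERGENCE

Let the rows of $X_i$ be the feature vectors $\mathbf a_{ij}$ of device $i$. Let $\theta$ be the largest value of $1/\sigma_{\min}(X_I)$ over all matrices $X_I$ formed from linearly independent feature vectors of the network. This is a Hoffman constant [24]. Put

$$b_X=\chi\big(1+N\theta^2\max_i\|X_i\|^2\big).$$

**Theorem 4.**

1. For all nonnegative diagonal matrices $D_i$ and all $\eta\ge0$, the Hessians $X_i^TD_iX_i+\eta I$ are $(1,b_X)$-mergeable. Thus one constant serves every twice differentiable convex loss of a linear predictor, at every model.
2. Let $f_i$ be the average logistic loss of device $i$ plus $\frac\eta2\|x\|^2$, with $\|\mathbf a_{ij}\|\le1$ and $0<\eta\le1$. Let $x^\star$ minimize $f$. Suppose that a breadth-first spanning tree is available, and let $\Delta$ be the graph diameter. Starting from zero, the devices obtain a common model $x$ with $f(x)-f(x^\star)\le\varepsilon$ in
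$$O\Big(\big(\Delta+\sqrt{b_X}\log\tfrac2\eta\big)\big((1+\|x^\star\|)\log\tfrac2\eta+\log\tfrac2\varepsilon\big)\Big)$$
rounds.

*Proof:* See Appendix H. Part 2 uses the regularization path of [25]. ■

The regularizer enters only through logarithms and $\|x^\star\|$, whereas the general accelerated bound grows as $\eta^{-1/2}$. The constant $\theta$ can be very large for nearly dependent features, so this is not an improvement on every dataset.

## VI. CONCLUSION

Under a scale-free merging condition, local Hessians and model-sized messages suffice to compute Newton directions with logarithmic dependence on the condition number. For $a=1$, the bound is tight for span methods on line graphs at constant accuracy. Constant spectral perturbations cost only further logarithmic factors. We have not determined the best exponent $p(a)$, or whether the factors $\Lambda$ and $\log(1/\varepsilon)$ must multiply. Finite precision and formal privacy guarantees are not addressed.

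## APPENDICES

### A. PROOF OF LEMMA 1

*Part 1.* Put $\phi=t/(t+\mu)$ and take $x=\phi\bar y$. Since $\mu\|\bar y\|^2\le\|\bar y\|_H^2$,

$$U_t^H(y)\le\big(\phi^2+(1-\phi)^2t/\mu\big)\|\bar y\|_H^2+t\|y^\perp\|^2=\phi\|\bar y\|_H^2+t\|y^\perp\|^2.$$

Young's inequality gives

$$\phi\|\bar y\|_H^2\le\|y\|_H^2+\frac{\phi}{1-\phi}\|y^\perp\|_H^2\le\|y\|_H^2+t\kappa\|y^\perp\|^2.$$

Now use $\|y^\perp\|^2\le\chi\|Ay\|^2$.

*Part 2.* Put $\phi=t/(t+\alpha)$. Completing the square gives

$$U_t^{H+\alpha I}(y)=U^H_{t+\alpha}(\phi y)+\alpha\phi\|y\|^2\le a\phi^2\|y\|_H^2+bt\phi\|Ay\|^2+\alpha\phi\|y\|^2.$$

The claim follows from $\phi\le1\le a$.

*Part 3.* We have $U_t^H(y)\le c\,U_{t/c}^\Sigma(y)\le ca\|y\|_H^2+bt\|Ay\|^2$.

### B. PROOF OF LEMMA 2

*Part 1.* The matrix $F$ has full column rank. Taking $w=Fy$ shows that every solver satisfies $ZF=I$, so assume this identity.

Let $P=F(F^TF)^{-1}F^T$ and $\Pi=FZ$. Then $\Pi=P+S$ with $S=PS(I-P)$, and

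$$\Pi\Pi^T=P+SS^T,\qquad(I-\Pi)^T(I-\Pi)=I-P+S^TS.$$

Since $\min J_{\sigma,r}=\|(I-P)w\|^2$, both stated conditions are equivalent to $\|S\|^2\le\gamma^2-1$. They imply $P\preceq FZZ^TF^T\preceq\gamma^2P$, which is the claimed matrix inequality.

*Part 2.* From $F^Tw=F^TFy^+$ and (6),

$$Z'w-y^+=\pi(ZZ^TF^TF)(Zw-y^+). \tag{8}$$

Multiplying by $F$ gives

$$F(Z'w-y^+)=\pi(\Pi\Pi^T)\,\Pi\,(I-P)w.$$

The singular values of $\Pi$ lie in $[0,\gamma]$, where $|z\pi(z^2)|\le\gamma/q$. This proves the error bound. The solver property follows from $J_{\sigma,r}(y)=\min J_{\sigma,r}+\|F(y-y^+)\|^2$.

*Part 3.* Put $K_\sigma=K+\sigma I$ and $G=\sqrt rAK_\sigma^{-1/2}$. Then $Z_{\rm loc}F=I$ and $Z_{\rm loc}Z_{\rm loc}^T=K_\sigma^{-1}$. Hence

$$\|FZ_{\rm loc}\|^2=\|I+G^TG\|\le1+r/\sigma.$$

The optimality condition for $y^+$ gives $Z_{\rm loc}w-y^+=rK_\sigma^{-1}A^T(Ay^+-s)$. Substituting in (8),

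$$K_\sigma^{1/2}(Z'w-y^+)=\pi(I+G^TG)\,G^T\sqrt r\,(Ay^+-s).$$

Every singular value $z$ of $G$ satisfies $z|\pi(1+z^2)|\le\sqrt{1+z^2}\,|\pi(1+z^2)|\le\gamma/q$. Finally, $K_\sigma\succeq\sigma I$.

### C. PROOF OF LEMMA 3

The cost is at most $mq=O(m\sqrt b)$. If $s=Au$, every level returns $u$, so the sweep is a left inverse. Put $E=\|u\|_K^2+\rho\|s\|^2$. By Lemma 2(1), it remains to show that $\|y_m\|_M\le8\sqrt E$.

For $0\le k\le m$, let $\sigma_k=2^k\alpha$, $r_k=8b\sigma_k$, and

$$M_k=K+\sigma_kI+r_kA^TA,\qquad|y|_k^2=\sigma_k\|y\|^2+r_k\|Ay\|^2.$$

Note that $r_m=\rho$. Decompose $y_k=z_k+\xi_k+\zeta_k$, where

$$z_k=\sigma_kM_k^{-1}y_{k-1},\qquad\xi_k=M_k^{-1}(Ku+r_kA^Ts).$$

The exact minimizer at level $k$ is $z_k+\xi_k$, and $\zeta_k$ is the solver error.

*Step 1: the inputs $\xi_k$ are square summable.* Expanding

$$(M_{k-1}^{-1}-M_k^{-1})\,M_{k-1}\,(M_{k-1}^{-1}-M_k^{-1})\succeq0$$

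gives

$$M_k^{-1}(M_k-M_{k-1})M_k^{-1}\preceq M_{k-1}^{-1}-M_k^{-1}.$$

Since $M_k-K=2(M_k-M_{k-1})$, the following sum telescopes:

$$\sum_{k=1}^m|M_k^{-1}Ku|_k^2\le2u^TKM_0^{-1}Ku\le2\|u\|_K^2.$$

Also $r_kAM_k^{-1}A^T\preceq I$, so $|r_kM_k^{-1}A^Ts|_k^2\le r_k\|s\|^2$. As $\sum_kr_k\le2\rho$, we obtain

$$\sum_{k=1}^m|\xi_k|_k^2\le4E. \tag{9}$$

*Step 2: a potential function.* Write $U_t=U_t^K$ and $V_k=U_{2\sigma_k}(y_k)$. The vector $z_k$ minimizes the left side of the next inequality over all of $\mathbb R^{Nn}$. Restricting the minimization to $\mathcal C$ gives

$$\|z_k\|_K^2+\sigma_k\|z_k-y_{k-1}\|^2+r_k\|Az_k\|^2\le V_{k-1}. \tag{10}$$

By Lemma 1(2), $K$ is $(1,b)$-mergeable. Apply (3) with $t=4\sigma_k$ and use (10):

$$U_{4\sigma_k}(z_k)\le V_{k-1}-\tfrac12r_k\|Az_k\|^2.$$

For all $z,h$ and $t>0$, the definition of $U_t$ gives $U_t(z+h)\le U_{2t}(z)+2t\|h\|^2$. Therefore

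$$V_k\le V_{k-1}-\tfrac12r_k\|Az_k\|^2+8\sigma_k\|\xi_k\|^2+8\sigma_k\|\zeta_k\|^2.$$

By Lemma 2(3), with $\gamma/q\le1/7$,

$$8\sigma_k\|\zeta_k\|^2\le\tfrac{24}{49}\,r_k\big(\|Az_k\|^2+\|A\xi_k\|^2+\|s\|^2\big).$$

Since $24/49<1/2$, the term in $Az_k$ is absorbed, and

$$V_k\le V_{k-1}+8|\xi_k|_k^2+\tfrac12r_k\|s\|^2.$$

Taking $x=0$ in the definition of $V_0$ gives $V_0\le2\alpha\|u\|^2\le2\|u\|_K^2$. With (9), this yields $V_k\le34E$ for every $k$.

*Step 3: the last level.* By (10), $\|z_m\|_M\le\sqrt{34E}$. Next,

$$\|\xi_m\|_{M_m}^2=u^TK\xi_m+\rho s^TA\xi_m\le\sqrt E\,\|\xi_m\|_{M_m},$$

so $\|\xi_m\|_M\le\sqrt E$. By (10) and the triangle inequality, the objective of the last level is at most $(\sqrt{34}+1)^2E$ at $z_m$. Lemma 2(2) then gives $\|\zeta_m\|_M\le\frac17(\sqrt{34}+1)\sqrt E$. Adding the three bounds,

$$\|y_m\|_M\le\tfrac87(\sqrt{34}+1)\sqrt E\le8\sqrt E.$$

### D. PROOF OF LEMMA 4

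We show by induction that $Z_{\sigma,r}$ is a $\sqrt2$-solver. For $\Theta\le2$, this follows from parts 2 and 3 of Lemma 2.

For $\Theta>2$, we have $\sigma\le\tau$ and $b\tau\le r$, and both subproblems have parameter $\sqrt\Theta$. Let

$$y_1=Z_{\sigma,b\tau}(u,v,s),\qquad y_2=Z_{\tau,r}(u,y_1,s).$$

This linear map returns $y$ on data of the form $(y,y,Ay)$. After subtracting such data, we may assume that $J_{\sigma,r}$ is minimized at zero. Its minimum is then

$$E=\|u\|_K^2+\sigma\|v\|^2+r\|s\|^2.$$

The two equivalent conditions of Lemma 2(1), applied to the first solver, give

$$\|y_1\|_K^2+b\tau\|Ay_1\|^2\le2E,\qquad\sigma\|y_1-v\|^2\le2E.$$

Since $K$ is $(a,b)$-mergeable, some $x\in\mathcal C$ satisfies

$$\|x\|_K^2+\tau\|x-y_1\|^2\le2aE.$$

Let $J'$ be the objective of the second subproblem. As $Ax=0$, we have $\sqrt{J'(x)}\le(\sqrt{2a}+1)\sqrt E$. The second solver gives $J'(y_2)\le2J'(x)$. Using $\sigma\le\tau$,

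$$\sqrt{J_{\sigma,r}(y_2)}\le\sqrt{J'(y_2)}+\sqrt\sigma\|y_1-v\|\le(2\sqrt a+2\sqrt2)\sqrt E.$$

The composition is thus a $(2\sqrt a+3)$-solver. Its refinement is a $\sqrt2$-solver by Lemma 2(2), which completes the induction.

Let $T(\Theta)$ be the cost plus one. For $\Theta\le2$, we have $T(\Theta)\le\sqrt{1+2b}+2\le4\sqrt b$. Otherwise $q\le2\sqrt a+5$, so

$$T(\Theta)\le2q\,T(\sqrt\Theta)\le2^{p(a)}\,T(\sqrt\Theta).$$

For $(\alpha,\rho)$ we have $\Theta=2^{m+3}$, and the depth is $\lceil\log_2(m+3)\rceil$. This gives the stated cost.

Finally, when $v=u$, the bound $K\succeq\alpha I$ gives $J_{0,\rho}\le J_{\alpha,\rho}\le2J_{0,\rho}$. We therefore obtain a $2$-solver for $(0,\rho)$.

### E. PROOF OF THEOREM 1

By Lemmas 2–4, $M^{-1}\preceq ZZ^T\preceq64M^{-1}$. The 12 Chebyshev steps therefore have relative error at most $2(7/9)^{12}<1/10$ in the $M$-norm.

For any $y\in\mathbb R^{Nn}$ with blocks $y_i$,

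$$\mu\|y\|^2\le\sum_i\|y_i\|_{\bar H}^2\le\|\bar y\|_H^2+L\|y^\perp\|^2\le2\|y\|_H^2+3L\|y^\perp\|^2\le2\|y\|_M^2. \tag{11}$$

Let $y^\star=\mathbf 1\otimes d^\star$. Since $g-Hy^\star\perp\mathcal C$, there is $\lambda^\star\in\operatorname{range}A$ with $A^T\lambda^\star=g-Hy^\star$. Put

$$e=y-y^\star,\qquad\omega=(\lambda-\lambda^\star)/\sqrt\rho,\qquad W=(\alpha\|e\|^2+\|\omega\|^2)^{1/2}.$$

Throughout the algorithm, $\omega\in\operatorname{range}A$.

An exact solve would produce errors $e^+,\omega^+$ satisfying

$$Me^+=\alpha e-\sqrt\rho A^T\omega,\qquad\sqrt\rho A^T\omega^+=\alpha e-Ke^+.$$

Pairing the first identity with $e^+$ gives $\|e^+\|_M\le W$. Hence $\alpha\|e^+\|^2\le W^2/128$ by (11). The second identity gives

$$\|\omega^+\|^2\le\frac\chi\rho\big(\sqrt\alpha+\sqrt{L+\alpha}\big)^2W^2\le W^2/128.$$

An exact step would thus reduce $W$ to at most $W/8$.

The actual step adds an error $\zeta$ to $e^+$ and $\sqrt\rho A\zeta$ to $\omega^+$, where $\|\zeta\|_M\le(W+\|e\|_M)/10$. The new errors satisfy

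$$W'\le W/8+\|\zeta\|_M,\qquad\|e'\|_M\le W+\|\zeta\|_M.$$

It follows that $\Phi=4W+\|e\|_M$ satisfies $\Phi'\le\frac32W+5\|\zeta\|_M\le\Phi/2$.

Initially $\sqrt\alpha\|e\|\le\|y^\star\|_H/16$ and

$$\|\omega\|\le\sqrt{\chi/\rho}\,\big(\|g^\perp\|+\sqrt L\|y^\star\|_H\big).$$

Hence the initial value of $\Phi$ is at most $2(\|y^\star\|_H+\|g^\perp\|/\sqrt L)$. After $j$ iterations, (11) gives

$$\sum_i\|d_i-d^\star\|_{\bar H}^2\le16\cdot4^{-j}\big(\|y^\star\|_H^2+\|g^\perp\|^2/L\big).$$

For $j=\lceil\log_2(4/\varepsilon)\rceil$, this implies (2). Each iteration makes a bounded number of calls to $Z$, $Z^T$, $A$ and $A^T$. Since $2m+6\le36\Lambda$, Lemmas 3 and 4 give the round counts.

### F. PROOF OF THEOREM 2

We use a graded version of the chain instance of [3], [4]. Put

$$\ell=\Big\lfloor\sqrt{b/(64\chi)}\Big\rfloor,\qquad\beta=1-1/\ell,\qquad n=\Big\lfloor\frac\ell4\ln\frac{\kappa\chi}b\Big\rfloor.$$

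For large $C$, we have $\ell\ge2$ and $n\ge8$. Define $G$ by $(Gx)_k=x_k-\beta x_{k+1}$, with $x_{n+1}=0$. Then $\|G\|\le2$ and $\|G^{-1}\|\le\ell$.

Call the quadratic form $\beta^{2k}(Gx)_k^2$ *link $k$*. Let $N'=\lceil N/3\rceil$. The first $N'$ devices hold the sum of the odd links, and the last $N'$ hold the sum of the even links. All other Hessians are zero, and every $g_i=e_1$. The two groups are at distance at least $N/4$.

*Condition number.* We have $\|H_i\|\le2$ and $\bar H\succeq\beta^{2n}I/(3\ell^2)$. The ratio of these bounds is at most $6\ell^2e^{4n/\ell}\le\kappa$.

*Mergeability.* Given $y$, let $y'$ and $y''$ be its averages over the two groups, and let $\hat y\in\mathbb R^n$ be its overall average. Choose $x$ so that $Gx$ agrees with $Gy'$ on odd coordinates and with $Gy''$ on even coordinates. Jensen's inequality gives $\|\mathbf 1\otimes x\|_H\le\|y\|_H$.

Moreover, $\|x-y'\|\le2\ell\|y''-y'\|$, and both group averages are within $\|y^\perp\|/\sqrt{N'}$ of $\hat y$. Hence

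$$\|\mathbf 1\otimes x-y\|^2\le\big(3(4\ell+1)^2+1\big)\|y^\perp\|^2\le64\ell^2\chi\|Ay\|^2\le b\|Ay\|^2.$$

This is (4) with $a=1$.

*Rounds.* Let $S_k=\operatorname{span}(e_1,\dots,e_k)$. This subspace is $H_i$-invariant unless device $i$ holds link $k$. For $k\ge2$, the first device to leave $S_k$ must therefore hold link $k$, and must have received a vector outside $S_{k-1}$. Such vectors originate only in the other group. By induction, leaving $S_k$ takes at least $(k-1)N/4$ rounds.

In the variables $\delta_k=\beta^k(Gx)_k$,

$$\|x\|_{\bar H}^2=\frac{N'}N\sum_k\delta_k^2,\qquad e_1^Tx=\beta^{-1}\sum_k\delta_k.$$

All $\delta_k$ are therefore equal at $d^\star$. A vector in $S_{\lfloor n/2\rfloor}$ has $\delta_k=0$ for $k>n/2$, so its squared relative error is at least $1/2$. A $\frac15$-direction thus requires $\Omega(Nn)$ rounds. On the line $\chi\le N^2$, so $Nn=\Omega(\sqrt b\,\Lambda)$.

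### G. PROOF OF THEOREM 3

*Upper bounds.* In a common eigenbasis, $\Sigma$ is a direct sum of scalar problems. In each of them, choose the consensus value $y_j$, where $j$ minimizes $|y_j|$. The quadratic loss does not increase. By the Cauchy–Schwarz inequality, $(y_i-y_j)^2\le R\|\tilde Ay\|^2$ for every $i$. Thus (4) holds with constants $(1,NR)$.

Under the additional assumption, each scalar problem satisfies (1) with condition number $\Gamma$. Lemma 1(1) then gives the constants $(1,(\Gamma+1)\chi)$. Lemma 1(3) transfers both conclusions to $H$.

*Lower bounds.* Index the coordinates by $z\in\{0,1\}^N$, and let $|z|$ be the Hamming weight. Set $H_i=\operatorname{diag}(1+9Nz_i)$, so that $\bar H=\operatorname{diag}(1+9|z|)$. Give every device the gradient

$$\bar g(z)=\Big[\tbinom N{|z|}(1+9|z|)\Big]^{-1/2}.$$

Then $\|d^\star\|_{\bar H}^2=\sum_{k=0}^N(1+9k)^{-2}<1.03$.

Since $z_i^2=z_i$, taking the $H_i$-invariant closure raises polynomial degree by at most one. After $T$ rounds, every output is therefore of the form $\bar g(z)Q(z)$ with $\deg Q\le T+1$. Its squared error is

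$$\sum_{k=0}^N\ \operatorname*{avg}_{|z|=k}\Big(Q(z)-\frac1{1+9k}\Big)^2. \tag{12}$$

For a $\frac15$-direction, (12) is at most $1.03/25$ at some device.

The average of $Q$ over $|z|=k$ is a polynomial $\hat Q(k)$ of no greater degree. Jensen's inequality gives $|\hat Q(0)-1|\le1/3$ and $|\hat Q(k)|\le1/3$ for $k=1,\dots,N$. Nisan and Szegedy [26] proved that such a polynomial has degree at least $\sqrt{N/6}$.

On the line, $Q$ depends on at most $2T+1$ variables. If $2T+1\le N/2$, then $Q(z)=Q(0)$ for at least half of the strings of weight one. In that case (12) is at least

$$(Q(0)-1)^2+\tfrac12(Q(0)-0.1)^2\ge0.27,$$

a contradiction.

### H. PROOF OF THEOREM 4

*Part 1.* By Lemma 1(2), we may take $\eta=0$. Given $y$, let $\hat y$ be its average block. The polyhedron

$$\mathcal P=\{x:\ |\mathbf a_{ij}^Tx|\le|\mathbf a_{ij}^Ty_i|\ \text{ for all }i,j\}$$

contains zero. Let $x$ be the projection of $\hat y$ onto $\mathcal P$. For every choice of the $D_i$, we have $\|\mathbf 1\otimes x\|_H\le\|y\|_H$.

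We bound the move by Hoffman's argument. Write $\hat y-x$ as a combination of linearly independent active normals $\pm\mathbf a_{ij}$, with nonnegative coefficient vector $\nu$. Then $\|\nu\|\le\theta\|\hat y-x\|$. Each active normal satisfies

$$\pm\mathbf a_{ij}^T(\hat y-x)\le|\mathbf a_{ij}^T(\hat y-y_i)|.$$

Thus $\|\hat y-x\|^2\le\|\nu\|\max_i\|X_i\|\,\|y^\perp\|$. It follows that

$$\|\mathbf 1\otimes x-y\|^2=N\|x-\hat y\|^2+\|y^\perp\|^2\le b_X\|Ay\|^2,$$

which proves (4).

*Part 2.* Let $f_t$ be the global objective with regularizer $t$ in place of $\eta$. Put $B=\nabla^2f_t(x)\succeq tI$ and $\delta=\|\nabla f_t(x)\|_{B^{-1}}$. The logistic loss $\varphi$ satisfies $|\varphi'''|\le\varphi''$, so

$$e^{-\|h\|}B\preceq\nabla^2f_t(x+h)\preceq e^{\|h\|}B. \tag{13}$$

We maintain the invariant $\delta\le\sqrt t/5$. It holds at $x=0$ and $t=3$.

*Newton step.* Average the gradients on the tree. Run Algorithm 3 with all $g_i$ equal to this average and with accuracy $1/10$. Average its outputs on the tree to obtain a common $d$. By Part 1 and Theorem 1, this takes $O(\Delta+\sqrt{b_X}\log(2/\eta))$ rounds.

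We have $\|d-d^\star\|_B\le\delta/10$, and hence $\|d\|\le0.22$. By (13), the decrement at $x-d$ is at most

$$e^{0.11}\big(0.1+1.1(e^{0.22}-1)\big)\delta\le\delta/2.$$

*Decreasing $t$.* After the step, $\delta\le\sqrt t/10$. Replace $t$ by $t'=(1-\phi)t$, where

$$\phi=\min\Big\{\frac1{2+10\|x\|},\ 1-\frac\eta t\Big\}.$$

The gradient changes by $-\phi tx$, and the Hessian shrinks by at most the factor $1-\phi$. Hence

$$\frac{\delta'}{\sqrt{t'}}\le\frac{0.1+\phi\|x\|}{1-\phi}\le\frac15,$$

so the invariant is restored.

*Number of steps.* For a unit vector $h$, the invariant and (13) give

$$h^T\nabla f_t(x+h)\ge-\delta\|h\|_B+(1-e^{-1})\|h\|_B^2>0.$$

The minimizer of $f_t$ is therefore within distance one of $x$. Its norm is nonincreasing in $t$, so $\|x\|\le1+\|x^\star\|$. Thus $t$ reaches $\eta$ after $O((1+\|x^\star\|)\log(2/\eta))$ steps.

From then on, every step halves $\delta$. Applying (13) on the unit ball around $x$ gives $f(x)-f(x^\star)\le e\delta^2/2$. A further $O(\log(2/\varepsilon))$ steps complete the proof.
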